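# Sharp Error Bounds for Approximate Steiner Trees from Second-Order Cone Duality

Claude

*Autonomous unpublished manuscript*

**Key words.** Euclidean Steiner tree, second-order cone programming, infeasible iterates, error bound, Rubinstein–Weng–Wormald conjectures

## Abstract

Suppose that all angles of a tree with a full Steiner topology are within $\epsilon$ of $120^\circ$. Rubinstein, Weng and Wormald conjectured that, for small $\epsilon$, its length exceeds the optimum for that topology by a fraction $O(\epsilon)$, whatever the number of terminals. We prove this in the plane and disprove it in every higher dimension. For sufficiently small $\epsilon$ and at most $n$ terminals, the worst relative error has order $\min\{n^2\epsilon^2,\epsilon\}$ in the plane and $\min\{\epsilon\log n,\epsilon^{2/3}\}$ in dimension $d\ge3$, with absolute constants. The second order is attained even by trees with the topology of a Steiner minimal tree, so the weaker form of the conjecture fails too. We also find the exact range of $\epsilon$ in which the error is bounded independently of $n$.

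## 1 Introduction

Finding the shortest network with a given Steiner topology is a second-order cone programming (SOCP) problem [12]. Xia and Alizadeh [11, §4.2] use it to test their Q method, which stores each iterate as eigenvalues and Jordan frames and does not keep it feasible. In the Steiner problem the eigenvalues record the lengths of the edges and the frames record their directions. If no edge has length zero, optimality depends on the frames alone: every angle must be $2\pi/3$. We ask what nearly optimal frames certify when the eigenvalues and the number of cones are arbitrary. Approximate angle conditions also arise in Smith's algorithm [10].

A *full tree* in $\mathbb R^d$ has straight edges of positive length. Its leaves are called *terminals*. Its other vertices, the *Steiner points*, have degree three. It is *$\epsilon$-approximate* if the angle between any two adjacent edges, measured in $[0,\pi]$, is within $\epsilon$ of $2\pi/3$.

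Let $L(T)$ be the length of $T$. Let $L^*(T)$ be the least length obtainable by moving its Steiner points, with edges of length zero allowed. Define

$$F_d(\epsilon,n)=\sup\left(\frac{L(T)}{L^*(T)}-1\right),$$

where $T$ ranges over the $\epsilon$-approximate full trees in $\mathbb R^d$ with at most $n$ terminals. Define $\overline F_d(\epsilon,n)\le F_d(\epsilon,n)$ by also requiring that some *Steiner minimal tree* of the terminals, that is, some shortest connected network containing them, has the same full topology as $T$.

Rubinstein, Weng and Wormald [8] conjectured that $F_d(\epsilon,n)\le C_d\,\epsilon$ for all small $\epsilon$ and all $n$. They made the same conjecture for $\overline F_d$. We follow the formulation of Ras, Swanepoel and Thomas [7, §3], which includes $d=2$. Since the conjectures are uniform in $n$, our use of "at most $n$" terminals does not affect them.

It is shown in [8] that $F_d=O(\epsilon\log n+\epsilon^2n^3)$ when $\epsilon<1/n^2$. In the plane, [7] gives an upper bound $O(n^2\epsilon^2)$ when $n\epsilon$ is small, and a lower bound of order $\epsilon^2\log^2n$ when $\epsilon\log^2n$ is small. For fixed $\epsilon$, the upper bounds in both papers grow with $n$. Our main result is the following.

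**Theorem 1.1** *There are absolute constants $c,C,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $n\ge3$,*

$$c\min\{n^2\epsilon^2,\epsilon\}\le F_2(\epsilon,n)\le C\min\{n^2\epsilon^2,\epsilon\},\tag{1}$$

*and, for every $d\ge3$,*

$$c\min\{\epsilon\log n,\epsilon^{2/3}\}\le\overline F_d(\epsilon,n)\le F_d(\epsilon,n)\le C\min\{\epsilon\log n,\epsilon^{2/3}\}.\tag{2}$$

Thus both conjectures hold for $d=2$, and both fail for every $d\ge3$. The second result concerns larger angle errors.

**Theorem 1.2** *Let $0<\epsilon<2\pi/3$.*

i. *$\sup_nF_2(\epsilon,n)$ is finite if and only if $\epsilon<2\pi/9$. It is then at most $2\epsilon/(1-\epsilon)$.*

ii. *For $d\ge3$, $\sup_nF_d(\epsilon,n)$ is finite if and only if $\epsilon<\pi/6$. It then has a bound that depends only on $\epsilon$.*

In §2 we set up the duality and show that primal infeasibility can be repaired with no loss depending on $n$. The upper bounds and Theorem 1.2 are proved in §3. In §4 we construct trees with large error. In §5 we modify the construction so that it applies to $\overline F_d$. The global minimality needed there is proved in Appendix A.

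### Notation

The norm $\|\cdot\|$ is Euclidean, and $\mathcal Q=\{(x_0;\bar x): x_0\ge\|\bar x\|\}$ is the second-order cone. In a given plane, $J$ is the rotation by $\pi/2$. Logarithms are to base 2. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are also absolute.

## 2 Foundations

### 2.1 Duality and complementarity

Orient the edges of a full tree $T$ away from one terminal. Let $z_e$ be the vector from the tail of $e$ to its head, and put $u_e=z_e/\|z_e\|$. If $e$ ends at a Steiner point, call the two edges leaving that point $e_1$ and $e_2$. A *flow* is a family of vectors $v_e\in\mathbb R^d$ with $v_e=v_{e_1}+v_{e_2}$ at every Steiner point.

For a flow, the coefficient of each Steiner point in $\sum_ev_e^\top z_e$ is zero. The sum is therefore unchanged when the Steiner points move, and

$$\sum_ev_e^\top z_e\le L^*(T)\,\max_e\|v_e\|.\tag{3}$$

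This is weak duality for the SOCP of [12], whose dual blocks are $(\ell_e;z_e)\in\mathcal Q$ and whose primal blocks are $(1;-v_e)\in\mathcal Q$. The Jordan frame of the dual block is $\frac12(1;\pm u_e)$, and complementarity requires $v_e=u_e$; see [1, 11]. The unit vectors $u_e$ form a flow exactly when all angles are $2\pi/3$. An approximate tree thus gives a complementary pair whose primal part is infeasible.

### 2.2 Restoring primal feasibility

**Proposition 2.1** *Suppose that vectors $w_e$ satisfy $\|w_e-w_{e_1}-w_{e_2}\|\le\rho$ at every Steiner point. Then there is a flow $v$ with $\|v_e-w_e\|\le\rho$ for all $e$. If also $w_e^\top u_e\ge a>\rho$ and $\|w_e\|\le b$ for all $e$, then*

$$\frac{L(T)}{L^*(T)}\le\frac{b+\rho}{a-\rho}.\tag{4}$$

**Proof:** Put $g_e=0$ on the first edge. Working away from it, set

$$g_{e_1}=g_{e_2}=\tfrac12\,(g_e+w_e-w_{e_1}-w_{e_2}).$$

By induction $\|g_e\|\le\rho$, and $v=w+g$ is a flow. Since $v_e^\top z_e\ge(a-\rho)\|z_e\|$ and $\|v_e\|\le b+\rho$, inequality (3) gives (4). ∎

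The repair takes $O(nd)$ operations and applies to the infeasible iterates of any method.

### 2.3 Comparison with an exact tree

Let $S$ be a full tree with all angles equal to $2\pi/3$, and let $T$ have the same terminals and topology. The edge directions of $S$ form a flow, so $L^*(T)=L(S)$ by (3). Evaluating the left side of (3) on both trees gives

$$L(T)-L(S)=\sum_e\|z_e\|\,(1-\cos\vartheta_e).\tag{5}$$

Here $z_e$ is an edge of $T$ and $\vartheta_e$ is its angle with the corresponding edge of $S$. This is a form of Maxwell's length formula [4].

We call $T$ *close to* $S$ if each Steiner point is displaced by at most one third of the length of every edge of $S$ at that point. Each edge of $T$ then makes an acute angle with the corresponding edge of $S$ and has at least one third of its length.

## 3 Description of the Certificates

### 3.1 The plane

Let $d=2$ and $\epsilon<2\pi/9$. The three angles at a Steiner point either sum to $2\pi$, or one is the sum of the other two. The second case would require $2(2\pi/3-\epsilon)\le2\pi/3+\epsilon$, which is false.

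Hence the three unit vectors pointing out of the Steiner point have arguments $2\pi i/3+\psi_i$, $i=0,1,2$, with $|\psi_i-\psi_j|\le\epsilon$. Rotate the plane so that the median of the $\psi_i$ is zero. The sum of the three vectors then has norm at most $\sum_i|\psi_i|\le\epsilon$. Proposition 2.1 with $w=u$ gives

$$F_2(\epsilon,n)\le\frac{2\epsilon}{1-\epsilon}.\tag{6}$$

The bound $O(n^2\epsilon^2)$ is due to [7], and it also follows from (4). Start with $v_e=u_e$ on the first edge. Obtain $v_{e_1}$ and $v_{e_2}$ by turning $v_e$ through $\pm\pi/3$, in the senses in which the tree turns. This is a flow of unit vectors, and the angle between $v_e$ and $u_e$ is at most $n\epsilon$. So $F_2\le1/\cos(n\epsilon)-1$ when $n\epsilon\le1$. With (6), this proves the upper bound in (1).

### 3.2 Higher dimensions

For $d\ge3$ the residual $u_e-u_{e_1}-u_{e_2}$ can have order $\sqrt\epsilon$, so the choice $w=u$ gives only $O(\sqrt\epsilon)$. We do better by adding corrections perpendicular to the edges, because these enter (4) quadratically.

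**Lemma 3.1** *Let $u,u_1,u_2$ be the directions of $e,e_1,e_2$ in an $\epsilon$-approximate tree, with $\epsilon$ sufficiently small. For every $b\perp u$ there are $b_1\perp u_1$ and $b_2\perp u_2$ such that*

$$\|b_1\|^2\le\|b\|^2,\qquad\|b_2\|^2\le\|b\|^2+8\epsilon,$$

$$\|(u+b)-(u_1+b_1)-(u_2+b_2)\|\le C(\epsilon+\sqrt\epsilon\,\|b\|).$$

**Proof:** The numbers $u^\top u_1$, $u^\top u_2$ and $-u_1^\top u_2$ are within $\epsilon$ of $1/2$. So the inner products of $r=u-u_1-u_2$ with $u$, $u_1$ and $u_2$ are at most $2\epsilon$ in absolute value, and $\|r\|^2\le6\epsilon$.

Let $\Pi$ be the span of $u_1$ and $u_2$, and write $r=r_\Pi+r_\perp$ with $r_\Pi\in\Pi$ and $r_\perp\perp\Pi$. Since $u_1,u_2$ is a well-conditioned basis, $\|r_\Pi\|\le C\epsilon$. Let $m$ be the unit vector along $u_1+u_2$. Then $\|m-u_1-u_2\|\le2\epsilon$ and $\|m-u\|\le C\sqrt\epsilon$.

Write $b=\alpha m+\beta Jm+b_\perp$, where $J$ acts in $\Pi$ and $b_\perp\perp\Pi$. Set

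$$b_1=\beta Ju_1+\tfrac12b_\perp,\qquad b_2=\beta Ju_2+\tfrac12b_\perp+r_\perp.$$

The two norm bounds follow, using $(x/2+y)^2\le x^2+\frac43y^2$ for the second. The vector in the last inequality equals

$$r_\Pi+\alpha m+\beta J(m-u_1-u_2),$$

and $|\alpha|=|b^\top(m-u)|\le C\sqrt\epsilon\,\|b\|$. ∎

Only $b_2$ can be longer than $b$. We send it to the smaller subtree, as in the heavy path decomposition [9], and we damp the correction at every step.

> **Algorithm 1**
>
> Choose $\gamma\in[\sqrt\epsilon,1]$. At every Steiner point, label the edges so that $e_2$ leads to no more terminals than $e_1$.
>
> 1. Set $b_e=0$ on the first edge.
> 2. Working away from it, obtain $b_{e_1}$ and $b_{e_2}$ from Lemma 3.1 with $b=(1-\gamma)b_e$.
> 3. Apply Proposition 2.1 to $w_e=u_e+b_e$.

A directed path contains at most $\log n$ edges labelled $e_2$. Also $\|b_{e_i}\|^2\le(1-\gamma)\|b_e\|^2+8\epsilon$, and the last term is absent for $i=1$. Therefore

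$$\|b_e\|^2\le B^2:=8\epsilon\min\{\log n,1/\gamma\}.$$

We have $w_e^\top u_e=1$ and $\|w_e\|\le1+B^2/2$. Since $\gamma\ge\sqrt\epsilon$, the residuals of $w$ are at most $\rho=C(\epsilon+\gamma B)$. If $\rho\le1/2$, then (4) gives

$$L(T)/L^*(T)-1\le C(B^2+\gamma B+\epsilon).$$

The choice $\gamma=\epsilon^{1/3}$ gives $O(\epsilon^{2/3})$. When $\log n\le\epsilon^{-1/3}$, the choice $\gamma=\sqrt\epsilon$ gives $O(\epsilon\log n)$. In both cases $\rho\le1/2$ for small $\epsilon$. This proves the upper bound in (2). The certificate costs $O(nd)$ operations.

### 3.3 Large angle errors

**Lemma 3.2** *Let $u,u_1,u_2$ be unit vectors with $u^\top u_1>0$, $u^\top u_2>0$ and $u_1^\top u_2<0$. Every $v$ with $\|v\|\le1$ and $v^\top u\ge0$ can be written as $v_1+v_2$ with $\|v_i\|<1$ and $v_i^\top u_i>0$.*

**Proof:** It suffices to obtain $v_i^\top u_i\ge0$. We can then add a small positive multiple of $u_1-u_2$ to $v_1$ and subtract it from $v_2$. By scaling, assume $\|v\|=1$.

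Suppose that $v^\top u_1>0$. Since $v\ne-u_2$, the choice $v_2=\tau(v+u_2)$, $v_1=v-v_2$ works for small $\tau>0$. The case $v^\top u_2>0$ is symmetric.

Otherwise write $v=p+q$, with $p$ in the plane $\Pi$ spanned by $u_1,u_2$ and $q\perp\Pi$. Then $p$ lies in the cone

$$K=\{x\in\Pi: x^\top u_1\le0,\ x^\top u_2\le0\}.$$

This cone has an acute opening and is generated by unit vectors $g_1\perp u_1$ and $g_2\perp u_2$. The projection of $-u$ to $\Pi$ is a nonzero element of $K$. So every nonzero $x\in K$ has $x^\top u<0$, and consequently $q\ne0$.

Write $p=\alpha_1g_1+\alpha_2g_2$, where $0\le\alpha_i\le\|p\|$, and take $v_i=\alpha_ig_i+q/2$. ∎

**Proof of Theorem 1.2:** Finiteness in the plane is (6).

Let $\epsilon<\pi/6$, so that Lemma 3.2 applies at every Steiner point. The four vectors $u,u_1,u_2,v$ span at most four dimensions, and the admissible quadruples in $\mathbb R^4$ form a compact set. The conclusions of the lemma are open conditions. Hence we can achieve $v_i^\top u_i\ge a(\epsilon)>0$ uniformly. We may keep $v_1,v_2$ in the span of the quadruple by projecting onto it, so $a(\epsilon)$ serves for every $d$. Starting from $v_e=u_e$ on the first edge, we obtain a flow with $\|v_e\|\le1$ and $v_e^\top u_e\ge a(\epsilon)$. Now apply (4).

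For the converses, take a comb. Its spine is a very short path through $n-2$ Steiner points. Each of them carries a tooth of length one pointing vertically upward.

- In the plane, let the spine edges be inclined alternately at $\pm10^\circ$ to the horizontal. All angles are $80^\circ$, $100^\circ$ or $160^\circ$, so the comb is $2\pi/9$-approximate.
- In $\mathbb R^3$, let the spine be a horizontal zigzag with angles $120^\circ$. The remaining angles are $90^\circ$, so the comb is $\pi/6$-approximate.

As the spine shrinks, $L(T)\to n-2$. Moving all Steiner points to the tip of one tooth gives $L^*(T)\le2+o(1)$. Hence $F_d\ge(n-4)/2$. ∎

## 4 Trees with Large Error

### 4.1 Bending a planar zigzag

Let $s_{-k},\dots,s_k$ be a zigzag of unit edges inclined alternately at $\pm30^\circ$, symmetric about the vertical line through $s_0$. Attach a vertical pendant edge of length one at each $s_j$ with $|j|<k$, so that all angles are $2\pi/3$. This tree $S$ has $2k+1$ terminals and length less than $4k$. Assume that $k^2\epsilon$ is below a small absolute constant, and put $\vartheta_j=j\epsilon/2$.

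For $0\le j<k$, rotate the line of the pendant edge at $s_j$ about its terminal through $\vartheta_j$. Put $s_k'=s_k$. For $j=k,\dots,1$, draw the line through $s'_j$ whose direction is that of $s_js_{j-1}$ rotated through $\vartheta_j$. Let $s'_{j-1}$ be its intersection with the rotated pendant line of $s_{j-1}$. Reflection completes the tree $T$.

We check that $T$ is close to $S$. Put $y_j=s'_j-s_j$, $Y=\max_j\|y_j\|$ and $u_j=s_{j-1}-s_j$. The pendant edge at $s_j$ has direction $u_{j+1}-u_j$. The prescribed rotations give

$$|(y_{j-1}-y_j)^\top Ju_j|\le Ck\epsilon(1+Y),\qquad|y_j^\top J(u_{j+1}-u_j)|\le Ck\epsilon(1+Y).$$

Summing from $y_k=0$ gives $|y_j^\top Ju_{j+1}|\le Ck^2\epsilon(1+Y)$. We have now bounded two independent components of $y_j$, so $Y\le Ck^2\epsilon(1+Y)$. Hence $Y\le1/3$.

It follows that the edges of $T$ have the prescribed directions, and $T$ is $\epsilon$-approximate. By (5), $L(T)-L(S)\ge ck^3\epsilon^2$. Taking $k=\min\{\lfloor(n-1)/2\rfloor,\lfloor c\epsilon^{-1/2}\rfloor\}$ proves the lower bound in (1).

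### 4.2 The fork

In $\mathbb R^3$ we build $S$ and $T$ together. A *leg* is a pair of corresponding pendant edges of $S$ and $T$, which end at the same terminal. Its *length* is the length of the edge of $S$. Its *slope* is the tangent of the angle between the two edges. The following operation replaces one leg by two legs of larger slope.

Consider a leg of slope $t\in(0,1/2)$ with terminal $p$. Let $s$ be the point of its edge in $S$ at distance $D$ from $p$. Choose orthonormal coordinates in which $s=0$, $p=(D,0,0)$, and the line of the edge of $T$ passes through $s'=(0,0,tD)$. Given $t'\in[t,2t]$, put

$$\alpha=\sqrt{1-\frac{t'^2}{4t^2}},\qquad\beta=\sqrt{\tfrac34-\alpha^2},\qquad u_\pm=\left(\tfrac12,\pm\beta,\pm\alpha\right),\qquad p_\pm=D\left(\tfrac12\pm t\alpha\right)u_\pm.$$

To *fork* the leg at $s$, delete $p$, end the two old edges at $s$ and $s'$ respectively, and join both points to the new terminals $p_+$ and $p_-$.

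**Lemma 4.1** *The new angles of $S$ equal $2\pi/3$, and $L(S)$ is unchanged. Both new legs have slope $t'$. The unit vectors $u'$ and $u'_\pm$ along $p-s'$ and $p_\pm-s'$ satisfy*

$$u'^\top u'_\pm=\frac12\sqrt{\frac{1+t'^2}{1+t^2}},\qquad u_+'^\top u'_-=-\frac12+\frac{2(t'^2-t^2)}{1+t'^2}.\tag{7}$$

**Proof:** The $u_\pm$ are unit vectors with sum $(1,0,0)$, and $\|p_+\|+\|p_-\|=D$. This gives the claims about $S$.

With $f=(0,0,1)$ we have $p_\pm-s'=\frac D2w_\pm$, where

$$w_\pm=u_\pm-2t(f\mp\alpha u_\pm).$$

The vector $f\mp\alpha u_\pm$ is perpendicular to $u_\pm$ and has norm $\sqrt{1-\alpha^2}=t'/(2t)$. So the new slope is $t'$, and $\|w_\pm\|^2=1+t'^2$. Finally,

$$(1,0,-t)^\top w_\pm=\tfrac12+2t^2(1-\alpha^2)=\tfrac12(1+t'^2),$$

$$w_+^\top w_-=-\tfrac12+4t^2-6t^2\alpha^2=-\tfrac12(1+t'^2)+2(t'^2-t^2).$$

Dividing by the norms gives (7). ∎

By (7), the angle error at a fork depends only on the increment of $t^2$. By (5), the length error depends on $t^2$ itself. Repeated forking therefore accumulates length error while the angle error stays fixed.

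### 4.3 Iterating the fork

Put $\delta=\epsilon/3$, fix a constant $0<\kappa\le1/100$, and let $h\ge2$ be an integer with

$$h^3\delta\le\kappa^2.\tag{8}$$

Put $\lambda_j=2^{1-j}$ and $t_j=\sqrt{j\delta}$.

> **Construction 1**
>
> 1. Let $S$ consist of three edges of length $h$ meeting at angles $2\pi/3$. Obtain $T$ by lifting the Steiner point a distance $t_1h$ perpendicular to their plane. These three legs form generation 1.
> 2. If a leg of generation $j$ has length at most $\frac32\lambda_j$, call it *final* and leave it unchanged.
> 3. Otherwise fork it at distance $\lambda_j$ from its beginning, with $t'=t_{j+1}$. The two new legs belong to generation $j+1$. Repeat steps 2 and 3 on them.

For $j\le2h$, condition (8) gives $t_jh\le2\kappa$. Write the length of a leg of generation $j$ as $\Delta\lambda_j$. Initially $\Delta=h$, and a fork replaces $\Delta$ by $(\Delta-1)(1\pm2t_j\alpha)$. By induction,

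$$\Delta\text{ decreases by between }0.9\text{ and }1.1\text{ in each generation.}\tag{9}$$

Hence $\Delta\ge0.4$ throughout, there are at most $2h$ generations, and no leg of generation $j\le h/2$ is final. There are at most $3\cdot4^h$ terminals.

A fork of a leg of generation $j$ has $\|s'-s\|\le t_jh\lambda_j\le2\kappa\lambda_j$, while the edges of $S$ at $s$ have length at least $0.2\lambda_j$. The first Steiner point is displaced by at most $\kappa$. So $T$ is close to $S$, and its edges have the directions used in Lemma 4.1.

At the first Steiner point of $T$, each angle has cosine $(-\frac12+\delta)/(1+\delta)$. Together with (7), this shows that every angle of $T$ has cosine within $2\delta$ of $-1/2$. Thus $T$ is $\epsilon$-approximate when $\epsilon$ is small.

We have $L(S)=3h$. For $j\le h/2$, the edges of generation $j$ have total length $3$ in $S$, and hence at least $1$ in $T$. They satisfy $1-\cos\vartheta_e\ge j\delta/4$. By (5),

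$$\frac{L(T)}{L^*(T)}-1\ge\frac1{3h}\sum_{j\le h/2}\frac{j\delta}4\ge ch\epsilon.\tag{10}$$

Take the largest $h$ allowed by (8) and by $3\cdot4^h\le n$. For small $\epsilon_0$, condition (8) allows $h=2$. If the bound on $n$ does not allow it, then $n$ is bounded, and step 1 alone gives error $\sqrt{1+\delta}-1\ge c\epsilon$. In either case

$$F_3(\epsilon,n)\ge c\min\{\epsilon\log n,\epsilon^{2/3}\}.$$

## 5 A Modified Construction

To bound $\overline F_d$ from below, we must make $S$ a Steiner minimal tree. We do this by placing many terminals along its edges without changing the slopes.

### 5.1 Planar splitting

The next operation is Melzak's construction [5] run backward.

**Lemma 5.1** *Consider a leg of slope $t>0$, with terminal $p$ and with direction $u$ in $S$. Let $s=p-Du$ and $D=D_++D_-$, where $D_\pm>0$. In the plane of the leg, let $u_\pm$ be $u$ turned through $\pm\pi/3$, and put $p_\pm=s+D_\pm u_\pm$. Let $\Omega$ be the rotation taking $u$ to the direction of the edge of $T$. Then the lines through $p,p_+,p_-$ with directions $\Omega u,\Omega u_+,\Omega u_-$ meet in a point $s'$, and $\|s'-s\|\le2tD$.*

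**Proof:** Take $s=0$. The number $\omega=x^\top J\Omega x$ is the same for all unit vectors $x$ in the plane, and $|\omega|\le t$. The last two lines have the equations $y^\top J\Omega u_\pm=\omega D_\pm$. Their solution has norm at most $2tD$. Since $u_++u_-=u$, the sum of these equations is the equation of the first line. ∎

Splitting the leg at $s$ and $s'$ in this way preserves $L(S)$ and the slope. The new angles are exactly $2\pi/3$ in both trees, provided $T$ stays close to $S$.

A *jog* of size $\xi$ consists of two such splittings. In planar coordinates with $u=(1,0)$, it has the following Steiner points $s_1,s_2$ in $S$, with attached terminals $p_1,p_2$:

$$s_1=(0,0),\qquad p_1=\xi\left(\tfrac12,-\tfrac{\sqrt3}2\right),\qquad s_2=\xi(1,\sqrt3),\qquad p_2=\xi\left(\tfrac12,\tfrac{3\sqrt3}2\right).$$

The leg arrives at $s_1$ and continues from $s_2$ in the same direction $u$. The jog uses up $4\xi$ of its length. Note that $p_2-p_1\perp u$.

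### 5.2 The modified tree

We use a small constant $\theta>0$, a large integer $M$, and

$$\eta=\frac{\theta}{100M^2},\qquad\kappa=\frac{\eta}{100M},\qquad\sigma_j=\frac{\lambda_j}M.$$

Change Construction 1 as follows.

- On a leg of generation $j$ that is not final, lay $M$ edges of length $\sigma_j$, separated by $M-1$ jogs of size $\eta\sigma_j$. Then fork.
- On a final leg, lay an edge of length $\sigma_j$ followed by such a jog, and repeat while the remaining leg is longer than $3\sigma_j$.

The part of $S$ laid along one leg is an *arm*, with *spacing* $\sigma_j$. The edges outside the jogs are called *long*.

**Proposition 5.1** *There are absolute constants $\theta$ and $M$ such that, for every $h\ge2$ and $\delta>0$ satisfying (8), the modified tree $S$ is a Steiner minimal tree of its terminals.*

The proof is in Appendix A.

**Proof of Theorem 1.1:** Only the lower bound for $\overline F_d$ remains.

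The jogs of an arm that is not final use up at most $4\eta\lambda_j$ of its leg, so (9) still holds. Every Steiner point created on a leg of generation $j$ is displaced by at most $2t_jh\lambda_j\le4\kappa\lambda_j\le\eta\sigma_j/3$. Hence $T$ is still close to $S$.

The jogs add no angle error and leave the slopes unchanged. So $T$ is $\epsilon$-approximate and satisfies (10). It has at most $12M\cdot4^h$ terminals, and we choose $h$ as before with this bound in place of $3\cdot4^h$.

By Proposition 5.1, $T$ is admissible for $\overline F_3$. So is the three-terminal tree used for bounded $n$. Finally, orthogonal projection shows that a Steiner minimal tree in $\mathbb R^3$ remains one in $\mathbb R^d$. ∎

## 6 Conclusions

For full trees with small angle error $\epsilon$, the frames alone certify relative accuracy $O(\epsilon)$ in the plane and $O(\epsilon^{2/3})$ in every higher dimension. Both exponents are best possible, and the certificates take linear time to compute. By (2), an error of order $\epsilon^{2/3}$ requires exponentially many terminals in $\epsilon^{-1/3}$. For trees of ordinary size the relevant order is therefore $\epsilon\log n$.

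We have not tried to optimize the constants, and the constant in the lower bound for $\overline F_d$ is very small. We have also not determined the exact order of $\overline F_2(\epsilon,n)$, or the analogue of Theorem 1.2 for $\overline F_d$.

## A Appendix: Minimality of the Modified Tree

Let $N$ be a Steiner minimal tree of the terminals of $S$. It is a finite tree of straight segments [4]. We say that a point inside an edge of $N$ *displays* an edge $e$ of $S$ if deleting it from $N$ divides the terminals into the same two sets as deleting $e$ from $S$. The first Steiner point of $S$ is also counted as a fork. The constants $C$ and $R$ below do not depend on $\theta$ or $M$.

### A.1 Reduction to the long edges

**Lemma A.1** *If every long edge is displayed, then $L(N)\ge L(S)$.*

**Proof:** Cut $N$ at one displaying point for each long edge, and cut $S$ inside each long edge. In either tree, the arrangement of the pieces and of the terminals among them is determined by the resulting bipartitions of the terminals (the splits equivalence theorem [2]). So each piece of $N$ corresponds to a fork, a jog, or the last terminal of a final arm.

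A fork piece contains three cut points $a_i$. If $u_i$ are the directions leaving the fork in $S$, then $\sum_iu_i=0$, so the piece has length at least $\sum_iu_i^\top a_i$.

An end piece with cut point $a$ and terminal $p$, on an arm of direction $u$, has length at least $u^\top(p-a)$.

A jog piece contains cut points $a,a'$ and terminals $p_1,p_2$, where $p_2-p_1$ has unit direction $w\perp u$. We claim that its length is at least

$$u^\top(a'-a)+\tfrac{\sqrt3}2\|p_2-p_1\|.\tag{11}$$

A tree joining four points has one of three full topologies, possibly degenerate. Apply (3) with the outward vectors $-u,u,-v,v$ at $a,a',p_1,p_2$, where $v=\frac{\sqrt3}2w\pm\frac12u$. Use the minus sign if $a$ is paired with $p_1$, and the plus sign otherwise. The vector on the middle edge then has norm $1$ or $0$. This proves (11).

When these bounds are added, the cut points cancel. All three bounds are equalities for the pieces of $S$. Their sum is therefore $L(S)$. ∎

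### A.2 Minimal trees stay near dense terminals

Any $m$ points in a disc, or on a sphere in $\mathbb R^3$, of radius $\tau$ have a spanning tree of length at most $C\tau\sqrt m$; see [3]. We use this in a cut-and-reconnect argument, similar to the estimates for terminal-free balls in [6]. Call a finite set *$b$-connected* if joining all its pairs at distance at most $b$ gives a connected graph.

**Lemma A.2** *A Steiner minimal tree of a $b$-connected set $P\subset\mathbb R^3$ lies within distance $Cb$ of $P$.*

**Proof:** Scale so that $b=1$. Suppose that a point of the tree has distance $\varrho\ge2$ from $P$. For $\tau<\varrho$, let $\ell(\tau)$ be the length of the tree in the ball of radius $\tau$ about this point. Let $m(\tau)$ be the number of points of the tree on its boundary. Then $\ell(1)\ge1$, and $\ell'\ge m$ almost everywhere.

Deleting the part inside the ball leaves at most $m$ components. The terminals can be reconnected by fewer than $m$ segments of length at most one. They can also be reconnected by a spanning tree of the $m$ boundary points. Minimality gives $\ell\le m$ and $\ell\le C\tau\sqrt m$.

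The first inequality implies $\ell(\varrho/2)\ge\exp(\varrho/2-1)$. The second gives $(-1/\ell)'\ge(C\tau)^{-2}$, and integration over $(\varrho/2,\varrho)$ yields $\ell(\varrho/2)\le C^2\varrho$. Hence $\varrho$ is bounded. ∎

### A.3 Every long edge is displayed

A *gate* of a non-final arm with spacing $\sigma$ is a point of $N$ that displays a long edge of the arm and lies within $5\theta\sigma$ of that edge. We also require at least $M/5$ long edges of the arm on each side of that edge. The gate of a final arm is its last terminal.

We treat the forks in order, moving outward from the first. Assume that the incoming arm of a fork, if there is one, has a gate. We show that the outgoing arms have gates, and that all long edges between the three gates are displayed. By Lemma A.1, this proves Proposition 5.1.

Put the fork at the origin, and scale so that the outgoing arms have spacing $1$. Let $P$ consist of the incoming gate and the terminals beyond it, and let $N_P$ be the corresponding subtree of $N$. At the first fork, $P$ is the whole terminal set. Then $N_P$ is a Steiner minimal tree of $P$, and $P$ is $4$-connected.

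Take the incoming arm and all arms beyond the fork, and shrink their jogs to points while keeping the fork fixed. Call the result the *skeleton*. Its arms are straight, and no point has moved more than $20M\eta\le\theta/M$. By Lemma A.2, $N_P$ lies within an absolute distance $R$ of the skeleton. We take $M\ge1000R$.

**Step 1: cross-sections separate.** Let $A$ be a non-final outgoing arm of the skeleton, with direction $u$ and length $M$. Along a path beyond $A$, each turn is at most $\pi/3$ and the successive lengths are at most $M/2,M/4,\dots$. Only the last length can be smaller than stated. Here the excess length of a final arm is counted as one more segment. So every point beyond $A$ has $u$-coordinate at least

$$M\left(1+\tfrac14-\tfrac18-\tfrac14\right)=\tfrac78M.$$

Let $\tilde u$ be the direction of another outgoing arm, and put $\nu=(u-\tilde u)/\sqrt3$. This unit vector makes the angle $\pi/6$ with $u$. So every point beyond $A$ has $\nu$-coordinate at least

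$$M\left(\tfrac{\sqrt3}2+0-\tfrac{\sqrt3}8-\tfrac14\right)>\tfrac13M.$$

By symmetry, the other outgoing arm and everything beyond it have $\nu$-coordinate at most $0$. The incoming arm has $\nu$-coordinate $0$. At the first fork, apply this to each of the two other arms.

Let $Z$ be the solid cylinder of radius $R$ about the middle half of $A$. The estimates show that every cross-section of $Z$ separates the $R$-neighborhood of the skeleton into an earlier and a later part. Thus $N_P$ meets every cross-section, and it can leave $Z$ only through the two ends.

**Step 2: finding a gate.** Define the *excess* of a slice of $Z$ as the length of $N_P$ in the slice minus its thickness. Excess is additive, and it is nonnegative by Step 1.

For $0\le x\le M/4$, let $E(x)$ be the excess of the central slice of thickness $2x$. Let $m(x)$ be the number of points of $N_P$ on its two end discs. Then $E$ is nondecreasing, and $E'\ge m-2$ almost everywhere.

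Replace the part of $N_P$ in this slice by three things: the axis, segments from the terminals to the axis, and a spanning tree of the center and the crossing points in each end disc. Minimality gives $E\le C\sqrt m$, and so

$$E'\ge E^2/C^2-2.$$

Once $E\ge2C$, we have $(-1/E)'\ge1/(2C^2)$. Integration over the last unit interval gives $E(M/4-1)\le\max\{2C,2C^2\}$.

The slice with $x=M/4-1$ contains at least $M/4$ disjoint open slices of thickness one centered at jogs. If $M$ is large in terms of $\theta$, one of them has excess at most $\theta^2$. In that slice, the cross-sections met more than once have measure at most $\theta^2$.

Choose a cross-section on each side of the jog, at distance between $1/4$ and $1/2$ from it, that meets $N_P$ exactly once and contains no vertex. Call the earlier crossing point $a^-$ and the later one $a$. The part of $N_P$ between these cross-sections is connected and has excess at most $\theta^2$.

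So the path from $a^-$ to $a$ moves at most $\sqrt{2\theta^2+\theta^4}\le2\theta$ transversally to the axis. It also passes within $\theta^2$ of a terminal of the jog. Hence $a$ is within $5\theta$ of the next long edge. By Step 1 it displays that edge, so it is a gate.

**Step 3: the edges between the gates.** Let $a_0,a_1,a_2$ be the gates of the three arms at the fork, and let $u_0,u_1,u_2$ be the outward directions of these arms. Let $N_0$ be the part of $N$ between the gates. It is a Steiner minimal tree of the gates and of at most $10M$ terminals. Joining all these points to the three axes gives

$$L(N_0)\le\sum_iu_i^\top a_i+50\theta.$$

The tree $N_0$ contains three paths $\Gamma_i$ from a common point $s$ to the $a_i$, disjoint except at $s$. Since $\sum_iu_i=0$,

$$\sum_i\left(L(\Gamma_i)-u_i^\top(a_i-s)\right)+L\Big(N_0\setminus\bigcup_i\Gamma_i\Big)\le50\theta.$$

Every term is nonnegative. So each terminal of $N_0$ is attached to $\bigcup_i\Gamma_i$ at a point within $50\theta$ of it, which we call its *foot*. Moreover,

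$$\|y-x\|-u_i^\top(y-x)\le50\theta\qquad\text{whenever $x$ precedes $y$ on }\Gamma_i.\tag{12}$$

The feet of the jogs of arm $j$ lie within $51\theta$ of consecutive positive multiples of $u_j$, or of $2u_j$ for the incoming arm. We now fix $\theta$ small enough for the following two deductions.

First, if $j\ne i$, then $\Gamma_i$ contains feet of at most one jog of arm $j$. Feet of two such jogs would make the left side of (12) at least $\frac12-C\theta$. It follows that one of the first three jogs of arm $i$ has a foot on $\Gamma_i$. This foot is near $\beta u_i$ for some $1\le\beta\le6$.

Second, $\Gamma_i$ contains no foot of a jog of another arm. Such a foot would be near $\alpha u_j$ with $\alpha\ge1$. Paired with the foot just found, it would make the left side of (12) at least

$$\sqrt{(\beta+\alpha/2)^2+3\alpha^2/4}-(\beta+\alpha/2)-C\theta\ge\tfrac1{20}-C\theta.$$

Thus all jogs of arm $i$ in $N_0$ have their feet on $\Gamma_i\setminus\{s\}$. By (12), feet of different jogs occur in the order of the jogs. Each long edge between the fork and $a_i$ is therefore displayed by a point of $\Gamma_i$ lying before the first jog's feet, between the feet of two consecutive jogs, or after the last jog's feet. This completes the induction and proves Proposition 5.1. ∎
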